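\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spann}{span}

\title{Phase retrieval by $2M-2$ projections of prescribed ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A vector in $\RR^M$ can be recovered up to sign from the norms of its projections onto $2M-1$ subspaces. Cahill, Casazza, Peterson and Woodland showed that the dimensions of these subspaces may be prescribed at will. They asked whether fewer subspaces can suffice, and whether the answer depends on the dimensions. Edidin proved that fewer never suffice when $M-1$ is a power of two. We show that for $M>40$ this is the only obstruction, once lines and hyperplanes are set aside: if $M-1$ is not a power of two, then every list of $2M-2$ integers between $2$ and $M-2$ is the list of dimensions of a family allowing phase retrieval. We also show that in infinitely many dimensions a single line in the family makes phase retrieval with $2M-2$ subspaces impossible.
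\end{abstract}

\maketitle

\section{Introduction}

Many measuring devices record the size of a signal's components and nothing else. \emph{Phase retrieval} asks when such data determine the signal up to a global phase. For real signals measured against vectors, the answer was given in \cite{BCE}, and exactly $2M-1$ vectors are needed in $\RR^M$. In problems such as crystal twinning, the recorded quantities are instead norms of higher dimensional components \cite{BE}. Subspaces $\{W_j\}_{j=1}^N$ of $\RR^M$, with orthogonal projections $P_j$, are said to \emph{allow phase retrieval} if $\norm{P_jx}=\norm{P_jy}$ for all $j$ implies $x=\pm y$.

Cahill, Casazza, Peterson and Woodland \cite[Corollary 2.6]{CCPW} proved that $2M-1$ subspaces suffice, whatever dimensions between $1$ and $M-1$ are prescribed for them. Their Problem 5.1 asks for the minimal number of subspaces and whether it depends on the dimensions. Edidin \cite[Theorem 1.6]{E} showed that $2M-1$ subspaces are necessary when $M=2^k+1$. In the other direction, Xu \cite{X} found six planes in $\RR^4$ allowing phase retrieval, and six hyperplanes with this property were found in \cite{BCC}. We know of no published examples with $2M-2$ subspaces in any other dimension. Their existence is asked for in \cite[Problem 2.10]{CT}, and the possible dimensions of a smallest family are asked for in \cite[Problem 2.12]{BCC}.

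More is known when the projections are replaced by general symmetric matrices. For even $M$, multiplication of complex polynomials gives $2M-2$ such measurements; this goes back to Hopf \cite{H}, and see also \cite{WX}. Frick \cite{F} recently made these matrices positive definite for even $M\geq4$. Neither construction gives projections or applies to odd $M$.

Our main result, Theorem \ref{main}, is the following.
\begin{quote}\it
Let $M>40$ and let $2\leq r_j\leq M-2$ for $j=1,\dots,2M-2$. There are subspaces of $\RR^M$ of dimensions $r_1,\dots,r_{2M-2}$ allowing phase retrieval if and only if $M-1$ is not a power of two.
\end{quote}
So in this range, whether the bound of \cite{CCPW} can be improved does not depend on the dimensions at all. The theorem does not determine the minimal number of subspaces for every $M$, although it does so for $M=2^k+2>40$.

The paper is arranged as follows. In Section \ref{sec:forms} we show that a linear dependence among projections can be traded for one arbitrary quadratic measurement. In Section \ref{sec:paired} we construct $2M-3$ measurements of a very simple shape which need only one more measurement for phase retrieval. This is where the arithmetic of $M-1$ enters. Section \ref{sec:realize} approximates these measurements by projections of the prescribed ranks. Section \ref{sec:line} shows that the hypothesis $r_j\geq2$ cannot be dropped for even one $j$, and Section \ref{sec:open} lists open problems.

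\section{Projections and symmetric bilinear forms}\label{sec:forms}

A \emph{form} will mean a real symmetric bilinear form. We identify a symmetric matrix $A$ with the form $\inner{Ax}{y}$. For linear functionals $f$ and $g$ we write $fg$ for the form $\frac12(f(x)g(y)+f(y)g(x))$. A \emph{zero} of a family of forms is a pair of unit vectors $(x,y)$ at which they all vanish. Since $\norm{P(x+y)}^2-\norm{P(x-y)}^2=4\inner{Px}{y}$, we have the following criterion.

\begin{lemma}[{\cite[Theorem 1.1]{E}}]\label{criterion}
Subspaces allow phase retrieval if and only if their projections, regarded as forms, have no common zero.
\end{lemma}

We will often use the following consequence of compactness. If a form $B$ vanishes at no common zero of $F_1,\dots,F_N$, then the same holds after a small perturbation of the $F_j$.

Call a family of projections \emph{irreducible} if it has no common invariant subspace other than $0$ and $\RR^M$.

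\begin{lemma}\label{free}
Let $P_1,\dots,P_N$ be nonzero orthogonal projections on $\RR^M$. Suppose that $\sum w_jP_j=0$, where $\{P_j:w_j\neq0\}$ is irreducible. Suppose also that some form $B$ vanishes at no common zero of the $P_j$. Then there are projections of the same ranks which allow phase retrieval.
\end{lemma}

\begin{proof}
Subtracting a multiple of $P_1$, we may assume $B$ has trace zero. Consider the space of matrices $\sum w_j(A_jP_j-P_jA_j)$ with each $A_j$ skew-symmetric. A symmetric matrix orthogonal to this space commutes with every $P_j$ for which $w_j\ne0$, so it is scalar. Hence $B$ lies in the space. Choose $A_j$ accordingly and put $P_j(t)=e^{tA_j}P_je^{-tA_j}$. Then $t^{-1}\sum w_jP_j(t)\to B$ as $t\to0$. If the $P_j(t)$ had a common zero for arbitrarily small $t>0$, a limit of these would be a common zero of $B$ and the $P_j$.
\end{proof}

\section{Paired systems of functionals}\label{sec:paired}

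Throughout, $n=M-1$. A \emph{paired system of order $n$} consists of linear functionals $\ell_j,m_j$ on $\RR^{n+1}$ and signs $c_j=\pm1$, for $j=1,\dots,n$, such that
\begin{equation}\label{gp}
\{m_j\}_{j\in I}\cup\{\ell_j\}_{j\in J}\text{ is independent if }I\subseteq J\text{ and }|I|+|J|\leq n+1.
\end{equation}
Let $\Gamma$ be the compact set of pairs of unit vectors $(x,y)$ such that, for some real $\lambda=\lambda(x,y)$ and all $j$,
\begin{align}
\ell_j(x)m_j(y)+\ell_j(y)m_j(x)&=0,\label{cross}\\
\ell_j(x)\ell_j(y)&=c_j\lambda.\label{diag}
\end{align}
Thus $\Gamma$ is the zero set of $2n-1$ forms. We seek one more form which vanishes nowhere on $\Gamma$. For odd $n$ it will come from a sign argument like the one which shows that $\CC$ has no zero divisors. We then double $n$ repeatedly. Dyadic recursions for nonsymmetric bilinear maps go back to Milgram \cite{Mi}, though the one used here is different.

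Points of $\Gamma$ with $\lambda=0$ will be called \emph{nodes}. Put $\mu_j=c_jm_j^2$.

\begin{lemma}\label{nodes}
There are finitely many nodes. At each node $(x,y)$ the indices are partitioned into sets $X,Y,D$, with $|X|=|Y|$, such that
\begin{align*}
\ell_j(x)=m_j(x)=0&\neq\ell_j(y)&&(j\in X),\\
\ell_j(y)=m_j(y)=0&\neq\ell_j(x)&&(j\in Y),\\
\ell_j(x)=\ell_j(y)=0&\neq\mu_j(x,y)&&(j\in D).
\end{align*}
Call the node \emph{split} if $D\ne\emptyset$. For small $\delta>0$ the form $G=\sum_j\delta^j\mu_j$ has the following properties on $\Gamma$.
\begin{enumerate}[\rm(a)]
\item $\lambda G\leq0$.
\item If $\lambda\neq0$ and $G=0$, then $m_j(x)=m_j(y)=0$ for all $j$.
\item At a split node, $G$ is nonzero and has the sign of $\mu_{\min D}$.
\end{enumerate}
\end{lemma}

\begin{proof}
At a node, define $X,Y,D$ according to which of $\ell_j(x),\ell_j(y)$ vanish. By \eqref{cross}, $m_j(x)=0$ on $X$ and $m_j(y)=0$ on $Y$. By \eqref{gp}, $2|X|+|D|\leq n$ and $2|Y|+|D|\leq n$. These numbers sum to $2n$, so both equal $n$. It now follows from \eqref{gp} that the partition determines $x$ and $y$ up to sign, and that $m_j(x)m_j(y)\neq0$ for $j\in D$. As there are finitely many nodes, (c) holds for small $\delta$. Finally, \eqref{cross} and \eqref{diag} give
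\[
\lambda\mu_j(x,y)=-\bigl(\ell_j(x)m_j(y)\bigr)^2=-\bigl(\ell_j(y)m_j(x)\bigr)^2,
\]
which proves (a) and (b).
\end{proof}

Doubling requires an auxiliary family $\Omega=\{w_a\}$ of $2n$ functionals on $\RR^n$, indexed by the $n$ pairs $\{j+,j-\}$. For $p,q\in\RR^{2n}$, let $\Delta_\Omega(p,q)$ be the determinant of the linear system
\begin{equation}\label{system}
p_aw_a(\eta)+q_aw_a(\xi)=0\quad\text{for all }a
\end{equation}
in the unknowns $\eta,\xi\in\RR^n$. Laplace expansion gives
\[
\Delta_\Omega(p,q)=\sum_{|S|=n}\sigma(S)\prod_{a\in S}p_a\prod_{a\notin S}q_a .
\]
If the indices are numbered $1,\dots,2n$ in any way, then up to an overall sign $\sigma(S)=(-1)^{\sum_{a\in S}a}[S][S^c]$, where $[S]$ is the determinant of $\{w_a\}_{a\in S}$.

Say that $S$ \emph{splits} a pair if it contains exactly one member. We call $\Omega$ \emph{coherent} if every $\sigma(S)$ is nonzero, and $\sigma(S)\sigma(S')>0$ whenever $S'$ is obtained from $S$ by interchanging the members of the first pair that $S$ splits. Coherence is an open condition. The first requirement says that $\Omega$ is full spark, that is, any $n$ of the $w_a$ are independent.

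Suppose that $S=R\cup\{k+\}$ and $S'=R\cup\{k-\}$. Let $(p_a,q_a)$ equal $(1\pm t,1\mp t)$ for $a=k\pm$, equal $(1,0)$ on $R$, and equal $(0,1)$ elsewhere. Then
\begin{equation}\label{twoterms}
\Delta_\Omega(p,q)=\sigma(S)(1+t)^2+\sigma(S')(1-t)^2.
\end{equation}

\begin{lemma}\label{coherent}
\begin{enumerate}[\rm(a)]
\item For odd $n\geq3$ there is a coherent family on $\RR^n$.
\item For every $n$ there are complex linear functionals $Z_1,\dots,Z_{2n}$ on $\CC^n$ such that $w_{j+}=\operatorname{Re}Z_j$ and $w_{j-}=\operatorname{Im}Z_j$ form a coherent family on $\RR^{2n}=\CC^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Number the indices $1,\dots,2n$ so that the first pair is $\{2,3\}$ and every other pair consists of two numbers of equal parity. This is possible because $n-1$ is even. We use a matrix of the kind that defines a Lawrence oriented matroid. Take $w_a=(T^{a},T^{2a},\dots,T^{na})$ with $T$ large, but change the sign of the first entry of $w_3$. Each $[S]$ has the sign of its diagonal term, so $[S]<0$ exactly when $\min S=3$. Thus $[S][S^c]<0$ exactly when $1$ and $2$ lie on one side of the partition and $3$ on the other.

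If $S$ splits $\{2,3\}$, this happens for exactly one of $S,S'$, and the sums of their elements have opposite parity. Otherwise it happens for neither, and the sums have equal parity. In both cases $\sigma(S)\sigma(S')>0$.

(b) Identify $\CC^n$ with the polynomials $f$ of degree less than $n$, and put $Z_j(f)=e^{i\theta_j}f(j)$. We first show that the family is full spark for generic real $\theta_j$. Suppose $f$ is annihilated by both members of the pairs in $I$ and one member of each pair in $D$, where $2|I|+|D|=2n$. Then $f(z)=g(z)\prod_{j\in I}(z-j)$ with $\deg g<|D|/2$, and
\[
e^{i\theta_j}g(j)\pm e^{-i\theta_j}\overline{g(j)}=0\qquad(j\in D).
\]
This is a square system in the coefficients of $g$ and their conjugates. Its determinant is a combination of distinct characters of $\theta$, whose coefficients are products of Vandermonde determinants up to sign. So for generic $\theta$ we get $f=0$.

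Next, a $(2n-1)$st difference annihilates polynomials of degree at most $2n-2$. Hence for all $\xi,\eta$,
\[
\sum_{j=1}^{2n}(-1)^j\binom{2n-1}{j-1}\bigl(w_{j+}(\xi)w_{j+}(\eta)+w_{j-}(\xi)w_{j-}(\eta)\bigr)=0 .
\]
If $\sigma(S)\sigma(S')<0$, then \eqref{twoterms} vanishes for some $t\in(-1,1)$, and \eqref{system} has a nonzero solution. For this solution $w_a(\xi)w_a(\eta)$ is zero outside the pair $k$ and nonpositive on it. The identity forces these last two products to vanish, and then \eqref{system} gives $w_{k\pm}(\xi)=w_{k\pm}(\eta)=0$. Each of $\xi,\eta$ is now annihilated by $2n+1$ of the $w_a$. So both are zero, a contradiction.
\end{proof}

We next separate each pair into two nearby functionals. For small $\beta>0$ put
\[
\beta_j=\beta^{\,n+1-j},\qquad\varphi_{j\pm}=\ell_j\pm\beta_jm_j,\qquad c_{j\pm}=c_j,
\]
and write $\Phi x=(\varphi_a(x))_a$. Let $\Gamma_\beta$ be the set of pairs of unit vectors with $\varphi_a(x)\varphi_a(y)=c_a\lambda$ for all $a$ and some $\lambda$. Equivalently, \eqref{cross} holds and $(\ell_j^2+\beta_j^2m_j^2)(x,y)=c_j\lambda$. As $\beta\to0$, limits of points of $\Gamma_\beta$ lie in $\Gamma$, and the values of $\lambda$ converge with them.

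\begin{lemma}\label{unfold}
Let $\Omega$ be coherent. Suppose that along a sequence $\beta\to0$, points $(x,y)\in\Gamma_\beta$ converge to a split node and satisfy $\lambda\mu_k\geq0$, where $k=\min D$. Then $\Delta_\Omega(\Phi x,\Phi y)\neq0$ for all but finitely many terms.
\end{lemma}

\begin{proof}
For $j\in D$ put $t_j=\ell_j(x)/(\beta_jm_j(x))$. By \eqref{cross}, $\ell_j(y)=-t_j\beta_jm_j(y)$. Therefore $\lambda=\beta_j^2(1-t_j^2)\mu_j(x,y)$, and
\[
(\varphi_{j\pm}(x),\varphi_{j\pm}(y))=\pm\beta_j\bigl((1\pm t_j)m_j(x),\,(1\mp t_j)m_j(y)\bigr).
\]
Since $\lambda\mu_k\geq0$, we have $|t_k|\leq1$ and $\lambda=O(\beta_k^2)$. For every other $j\in D$ we have $\beta_k/\beta_j\to0$, so $t_j^2\to1$.

Suppose the determinant vanishes along a subsequence, on which we may assume each $t_j$ converges. Its vanishing is unaffected if we divide $\Phi x$ by $m_k(x)$, divide $\Phi y$ by $m_k(y)$, and rescale each $(p_a,q_a)$ separately. After doing so, the $(p_a,q_a)$ converge to the values in \eqref{twoterms}, with $t=\lim t_k$. Here $R$ consists of the pairs in $Y$ and one member of each pair in $D\setminus\{k\}$, so $k$ is the first pair that $S$ splits. By coherence the limiting determinant is nonzero, a contradiction.
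\end{proof}

These three lemmas let us carry out the induction.

\begin{theorem}\label{core}
Let $n=2^vn_0$ with $n_0\geq3$ odd, and let $0\leq i\leq n_0$. There is a paired system of order $n$ with exactly $2^vi$ positive signs, and a form $B$ which vanishes nowhere on $\Gamma$.
\end{theorem}

\begin{proof}
We use induction on $v$, and also construct a coherent family $\Omega$ such that for all small $\beta$,
\begin{equation}\label{hyp}
\Delta_\Omega(\Phi x,\Phi y)\neq0\quad\text{at every point of $\Gamma_\beta$ with }\lambda B\geq0.
\end{equation}

For $v=0$, take the required signs and generic functionals. Then the common kernel of the $m_j$ is a line on which $\ell_1^2\neq\ell_2^2$. Every node is split because $n$ is odd. So Lemma \ref{nodes} shows that $B=G$ vanishes nowhere on $\Gamma$. Take $\Omega$ from Lemma \ref{coherent}(a). If \eqref{hyp} failed along a sequence $\beta\to0$, the offending points would accumulate at a point of $\Gamma$ with $\lambda B\geq0$. By Lemma \ref{nodes}(a) this is a node. Lemma \ref{nodes}(c) and Lemma \ref{unfold} then give a contradiction.

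Now suppose we have a system of order $n$, together with $B$ and $\Omega$. Fix $\beta$ so small that \eqref{hyp} holds and $B$ vanishes nowhere on $\Lambda=\Gamma_\beta$. Renumber $\varphi_a,c_a,w_a$ by $j=1,\dots,2n$. Let $\Lambda^+$ be the part of $\Lambda$ where $\lambda B\geq0$.

The $\varphi_j$ are full spark. Indeed, if $n+1$ of them annihilated a unit vector $x$, we could choose a unit vector $y$ annihilated by the other $n-1$ and by $B(x,\cdot)$. It follows that the subvariety of $\PP^n_\CC\times\PP^n_\CC$ defined by the equations of $\Lambda$ meets the Segre hyperplane $\varphi_1(x)\varphi_1(y)=0$ in a finite set. Hence $\Lambda$ is a semialgebraic set of dimension at most one.

\smallskip\noindent\emph{Step 1: the new system.}
On $\RR^{n+1}\oplus\RR^n$, with the signs $c_1,\dots,c_{2n}$, put
\[
\ell'_j(x,\xi)=\varphi_j(x)+\psi_j(\xi),\qquad m'_j(x,\xi)=w_j(\xi),
\]
where the $\psi_j$ are generic functionals. For \eqref{gp} it suffices to treat one $I\subseteq J$ with $|I|+|J|=2n+1$, and to exhibit one good choice of the $\psi_j$. Take $\psi_j=0$ for $n+1$ indices in $J$, and let the other $n-|I|$ complete $\{w_j\}_{j\in I}$ to a basis.

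Let $\Gamma'$ and $G'$ belong to this system, and write points as $((x,\xi),(y,\eta))$. The part of $\Gamma'$ where $\xi=\eta=0$ is $\Lambda$. At a node which is not split, $n$ of the $w_j$ annihilate $\xi$ and $n$ annihilate $\eta$, so $\xi=\eta=0$. By Lemma \ref{nodes}, the zero set of $G'$ in $\Gamma'$ is therefore exactly $\Lambda$.

The equations \eqref{cross} of the new system are the equations \eqref{system} with $p_j=\ell'_j(x,\xi)$ and $q_j=\ell'_j(y,\eta)$. So by \eqref{hyp} there is an open set $U\supseteq\Lambda^+$ of pairs of unit vectors in which every solution of \eqref{cross} has $\xi=\eta=0$.

\smallskip\noindent\emph{Step 2: the new form.}
Regard $B$ as a form which ignores $\xi$ and $\eta$. The part $K$ of $\Gamma'\setminus U$ where $\lambda B\geq0$ is compact and disjoint from $\Lambda$. Hence for large $T$ the form $B'=B+TG'$ is nonzero on $K$ and has the sign of $G'$ there. On $\Gamma'\cap U\subseteq\Lambda$ we have $B'=B\neq0$. On the rest of $\Gamma'$ we have $\lambda B<0$ and $\lambda G'\leq0$, so $\lambda B'<0$.

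Thus $B'$ vanishes nowhere on $\Gamma'$. Moreover, a point of $\Gamma'$ with $\lambda B'\geq0$ either lies in $U$, or is a split node at which $B'$ has the sign of $G'$.

\smallskip\noindent\emph{Step 3: the new auxiliary family.}
For a family $Z$ of $2n$ complex functionals on $\CC^n$, define $\Delta_Z$ as the complex determinant of \eqref{system}. For each $(x,y)\in\Lambda^+$, the map $Z\mapsto\Delta_Z(\Phi x,\Phi y)$ is a complex polynomial which is nonzero at $Z=\Omega$. Its zero set has real codimension at least two. Since $\dim\Lambda^+\leq1$, the union of these zero sets is semialgebraic with empty interior. So we may perturb the family of Lemma \ref{coherent}(b) to make $\Delta_Z(\Phi x,\Phi y)\neq0$ on all of $\Lambda^+$, while its real and imaginary parts still form a coherent family $\Omega'$.

Suppose \eqref{hyp} fails for the new system along a sequence of parameters $\beta'\to0$. We may assume the offending points converge to a point of $\Gamma'$ with $\lambda B'\geq0$. By Step 2 and Lemma \ref{unfold}, the limit lies in $U$. The offending points satisfy \eqref{cross}, so eventually they have $\xi=\eta=0$ and lie in $\Lambda^+$. At such a point both members of the $j$th pair give $(p_a,q_a)=(\varphi_j(x),\varphi_j(y))$. The real system \eqref{system} for $\Omega'$ is then the complex system for $Z$, which is nonsingular. This contradiction completes the induction.
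\end{proof}

\section{Subspaces of prescribed dimensions}\label{sec:realize}

In this section $n=M-1\geq40$ is not a power of two. Apply Theorem \ref{core} with $i=\lceil n_0/3\rceil$, so that between $n/3$ and $3n/7$ of the signs are positive. Give each index $a$ a \emph{weight} $\gamma_a$ with the sign $c_a$, as follows. The weights $2,-2,3,-3,g$ are each used once. The remaining $N_+$ positive and $N_-$ negative indices have weights $4$ and $-4$. We take $g=4(N_--N_+)\geq8$, so that the weights sum to zero. Renumber so that $\gamma_1=2$, $\gamma_2=-2$ and $\gamma_3=3$. Since $n\geq40$,
\begin{equation}\label{sizes}
N_+\geq n/3-3>M/4,\qquad N_-\geq4n/7-2>n/2.
\end{equation}

Put $x_a=|\gamma_a|^{1/2}\ell_a$. By \eqref{gp}, no $m_a$ lies in the span of $x_1,\dots,x_n$. After rescaling the $m_a$, we can therefore complete $x_1,\dots,x_n$ to a basis of the functionals by an $x_0$ such that
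\[
m_a=x_0+\sum_{b\neq 0,a}A_{ab}x_b\qquad(a=1,\dots,n).
\]
A small perturbation ensures that $A_{12}\neq\pm A_{21}$. Now $\Gamma$ is the common zero set of the forms $x_am_a$ and the forms $\sum d_ax_a^2$ with $d\in\gamma^\perp\subset\RR^n$.

For small $\eps>0$, give the space of functionals the inner product in which $\eps x_0,x_1,\dots,x_n$ is an orthonormal basis. For a subspace $W$ with basis $\{f_i\}$ and Gram matrix $H$, put
\[
\Pi_W=\sum_{i,j}(H^{-1})_{ij}f_if_j.
\]
In the coordinates $\eps x_0,x_1,\dots,x_n$, this is the form of the orthogonal projection onto $W$. Having a common zero does not depend on coordinates, so we may work with these forms. All subspaces below depend on $\eps$, and error terms refer to the fixed basis $x_0,\dots,x_n$.

Let $\Sigma=\gamma^\perp\oplus\RR^n$, which has dimension $2n-1$. For $u=(d,z)\in\Sigma$ put
\[
F_\eps(u)=\sum_ad_ax_a^2+\eps\sum_az_ax_am_a.
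\]
A form depending on $\eps$ has \emph{symbol} $u$ if it equals $F_\eps(u_\eps)+O(\eps^2)$, where $u_\eps\in\Sigma$ and $u_\eps\to u$. Subspaces $W_j$ \emph{produce} $u$ if some linear combination of the $\Pi_{W_j}$, with coefficients depending on $\eps$, has symbol $u$.

Write $e_a$ for the standard basis of $\RR^n$ and $\one_C$ for an indicator vector. The form $\Pi_W+\Pi_{W^\perp}=\eps^2x_0^2+\sum x_a^2$ has symbol $(\one,0)$. This lets us pass from dimension $s\leq M/2$ to dimension $M-s$.

\begin{lemma}\label{symbols}
If subspaces $W_j$ produce a basis of $\Sigma$, then for small $\eps$ the form $B$ vanishes at no common zero of the $\Pi_{W_j}$.
\end{lemma}

\begin{proof}
The corresponding vectors $u_\eps$ converge to a basis, so every fixed $u\in\Sigma$ is a combination of them with bounded coefficients. Thus the span of the $\Pi_{W_j}$ contains a form $F_\eps(u)+O(\eps^2)$. In particular, it contains forms converging to each $x_am_a$ and to each $\sum d_ax_a^2$ with $d\perp\gamma$. Now use compactness.
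\end{proof}

We begin with what a single subspace can produce. Let $\Sigma'$ be the subspace of $\Sigma$ where $z_1=z_2=0$.

\begin{lemma}\label{single}
Let $2\leq r\leq M-2$. The span of the symbols produced by single $r$-dimensional subspaces contains $\Sigma'$. If $3\leq r\leq M-3$ and $a\in\{1,2\}$, then one such symbol has $z$ equal to a nonzero multiple of $e_a$.
\end{lemma}

\begin{proof}
Let $s=\min(r,M-r)$. Choose a set $C$ of $s-1$ indices and an index $a\notin C$ such that
\[
\kappa=-\gamma_a^{-1}\sum_{b\in C}\gamma_b\in[0,1].
\]
Let $W$ be spanned by
\[
\sqrt\kappa\,x_a\pm\eps\sqrt{1-\kappa}\,m_a\qquad\text{and}\qquad x_b-\eps^2A_{ab}x_0\quad(b\in C).
\]
The latter functionals are orthogonal to $x_a$ and $m_a$, and $x_a\perp m_a$. The Gram matrix is thus $I+O(\eps^2)$, and $\Pi_W$ has symbol
\[
d=\one_C+\kappa e_a,\qquad z=\pm2\sqrt{\kappa(1-\kappa)}\,e_a.
\]
We show that the differences of these symbols span a space containing $\Sigma'$. This covers both $W$ and $W^\perp$.

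Describe a choice by listing the weights in $C$, followed by the weight of $a$. Adding to $C$ one index of weight $4$ and one of weight $-4$ raises $s$ by two and preserves $\kappa$. The choices below are understood to be enlarged in this way. None uses more than $\lfloor s/2\rfloor$ indices of weight $4$ or $\lfloor s/2\rfloor+1$ of weight $-4$, so \eqref{sizes} permits them.

We have $0<\kappa<1$ for the choices
\begin{align*}
s\text{ even:}&\quad(2;-4),\ (2;-3),\ \text{and, if }s\geq4,\ (2,3,-4;-2);\\
s\text{ odd:}&\quad(3,-2;-4),\ (3,-2;-3),\ (4,-3;-2).
\end{align*}
The same is true with all signs reversed, and then also with $g$ in place of a final $4$. This proves the second assertion. Changing the sign of $z$ shows that $(0,e_a)$ is in the span of the differences for every $a\neq1,2$.

It remains to prove that a vector $\theta$ whose inner product with all the vectors $d$ is constant must be a multiple of $\gamma$. Among the vectors $d$ are the indicators of all sets with $\lfloor s/2\rfloor$ indices of each weight $\pm4$. Hence $\theta_a$ depends only on $\gamma_a$, and we write $\theta_a=\theta(\gamma_a)$. Subtracting a multiple of $\gamma$, we may assume $\theta(-4)=0$. The indices added to reach size $s$ contribute a constant, so we need only treat $s=2$ and $s=3$. Let $\Theta$ be the common value of $\inner{\theta}{d}$.

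For $s=2$, the choices $(2;-4)$, $(3;-4)$, $(4;-4)$, $(2;-2)$, $(2;-3)$ give
\[
\theta(2)=\theta(3)=\theta(4)=\Theta,\qquad\theta(-2)=\theta(-3)=0.
\]
Then $(-2;4)$ gives $\Theta=0$, and $(-2;g)$ gives $\theta(g)=0$. For $s=3$, the displayed equations follow by taking $\gamma_a=-4$ and $C$ with weights $(4,-4)$, $(4,-3)$, $(4,-2)$, $(3,-2)$, $(2,-2)$. Then $(2,-4;4)$ gives $\Theta=0$, and $(2,-4;g)$ gives $\theta(g)=0$.
\end{proof}

When nearly all the prescribed dimensions are $2$ or $M-2$, the two missing directions come from the next lemma.

\begin{lemma}\label{planes}
Three planes can produce $(e_1+e_2,0)$, $(0,e_1)$ and $(0,e_2)$. Their orthogonal complements produce $(\one-e_1-e_2,0)$, $(0,e_1)$ and $(0,e_2)$.
\end{lemma}

\begin{proof}
For $\tau\in\RR^2$, let $\Pi_\tau$ be the form of the plane spanned by $x_1+\eps^2\tau_1m_1$ and $x_2+\eps^2\tau_2m_2$. Up to $O(\eps^4)$, the Gram matrix has diagonal entries $1+\eps^2\tau_i^2$ and off-diagonal entry $\eps^2(\tau_1\tau_2+\tau_1A_{12}+\tau_2A_{21})$. It is scalar to this order for
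\[
\tau=0,\qquad\tau=-(A_{12}+A_{21})(1,1),\qquad\tau=(A_{12}-A_{21})(1,-1).
\]
We have $\Pi_0=x_1^2+x_2^2$, and for the other two values
\[
\eps^{-1}(\Pi_\tau-\Pi_0)=-\eps\tau_1^2(x_1^2+x_2^2)+2\eps(\tau_1x_1m_1+\tau_2x_2m_2)+O(\eps^3).
\]
This has symbol $(0,2\tau_1e_1+2\tau_2e_2)$, and the two values of $\tau$ are independent. Taking complements only changes the sign of these differences.
\end{proof}

Finally we need the exact dependence required by Lemma \ref{free}. It comes from pairs of subspaces of equal dimension arranged in a cycle. As in \cite[Section 2]{CCPW}, independent zero-one vectors govern the choice of subspaces.

\begin{lemma}\label{cycle}
Let $k=\lceil M/2\rceil$ and $2\leq r_1,\dots,r_k\leq M-2$. There are subspaces $W_i,W_i'$, both of dimension $r_i$, with the following properties.
\begin{enumerate}[\rm(a)]
\item They produce $2k-1$ independent symbols, all with $z_1=z_2=0$ and $d_1=d_3$.
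\item For each small $\eps$, their $2k$ projections are irreducible and satisfy a linear relation with all coefficients $\pm1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Read subscripts modulo $k$. By \eqref{sizes} we can choose indices $a_1,\dots,a_k$ of weight $4$, none used more than twice, with $a_i\neq a_{i+1}$. Let $f_i$ be the normalization of $x_{a_i}\pm\rho\,m_{a_i}$, where the two uses of a repeated index get opposite signs. The number $\rho>0$ will be very small, depending on $\eps$.

The $f_i$ are independent by \eqref{gp}. Before normalization, the inner product of two of them is a quadratic polynomial in $\rho$ with leading coefficient $\pm(\eps^{-2}+O(1))$. So for small $\rho$ no two are orthogonal.

Let $s_i=\min(r_i,M-r_i)$, and let $R_i$ be a subspace of dimension $s_i-1$ orthogonal to $f_i$ and $f_{i+1}$. Define $W_i$ and $W_i'$ to be
\[
R_i\oplus\RR f_i\qquad\text{and}\qquad R_i\oplus\RR f_{i+1}
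\]
if $r_i=s_i$, and the orthogonal complements of these otherwise. Then $\Pi_{W_i}-\Pi_{W_i'}=\pm(f_i^2-f_{i+1}^2)$. Summing around the cycle gives the relation in (b).

We claim that irreducibility holds for a dense set of choices of $(R_1,\dots,R_k)$. Let $L$ be a common invariant subspace. The projection onto $L$ commutes with the difference of the projections onto $W_i$ and $W_i'$, so it preserves the range $\spann\{f_i,f_{i+1}\}$ of that difference. Intersecting consecutive planes shows that each $f_i$ lies in $L$ or in $L^\perp$. Since no two are orthogonal, we may assume that $L$ contains $E=\spann\{f_1,\dots,f_k\}$. Then $L$ also contains the projection of $f_{i-1}$ onto $R_i$, for each $i$.

It therefore suffices that these $k$ vectors span the whole space together with $E$. This is the nonvanishing of a real analytic function on a connected product of Grassmannians, so one example proves the claim. As $M-k\leq k$, we can choose $v_1,\dots,v_k$ spanning $E^\perp$. Let $h_i\in E$ be the component of $f_{i-1}$ orthogonal to $f_i$ and $f_{i+1}$, which is nonzero. Let $R_i$ be spanned by $h_i+v_i$ and by $s_i-2$ independent vectors orthogonal to $f_i,f_{i+1},h_i,v_i$. The projection of $f_{i-1}$ onto $R_i$ is then a nonzero multiple of $h_i+v_i$, and the claim follows.

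Now we arrange (a). Choose a set $J_i$ of $\lfloor s_i/2\rfloor$ indices of weight $4$ and equally many of weight $-4$, with $a_i\in J_i$ and $a_{i+1}\notin J_i$. Let $d^{(i)}$ be $\one_{J_i}$ if $r_i=s_i$, and $\one-\one_{J_i}$ otherwise. Zero-one vectors with a fixed number of ones, strictly between $0$ and $N_-$, span $\RR^{N_-}$. Since $k\leq N_-$, we may choose the $J_i$ successively so that the restrictions of the $d^{(i)}$ to the indices of weight $-4$ are independent.

Let $R_i^0$ be spanned by the $x_b$ with $b\in J_i\setminus\{a_i\}$, together with $x_0$ if $s_i$ is odd. This space has dimension $s_i-1$ and is orthogonal to $x_{a_i}$ and $x_{a_{i+1}}$. For each $\eps$, take $\rho$ so small, and $(R_i)$ in the dense set so close to $(R_i^0)$, that
\[
f_i^2=x_{a_i}^2+O(\eps^2),\qquad\Pi_{W_i}=F_\eps(d^{(i)},0)+O(\eps^2).
\]
The span of our forms contains every difference $f_i^2-f_j^2$. If $a_i\neq a_j$, this has symbol $(e_{a_i}-e_{a_j},0)$. If $a_i=a_j=a$, it is exactly a nonzero multiple of $x_am_a$, and so produces $(0,e_a)$. These differences give $k-1$ independent symbols whose $d$ vanishes at the indices of weight $-4$. Together with the $(d^{(i)},0)$, they prove (a).
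\end{proof}

We can now assemble the family.

\begin{theorem}\label{main}
Let $M>40$ and let $2\leq r_j\leq M-2$ for $j=1,\dots,2M-2$. There are subspaces of $\RR^M$ of dimensions $r_1,\dots,r_{2M-2}$ allowing phase retrieval if and only if $M-1$ is not a power of two.
\end{theorem}

\begin{proof}
Necessity is \cite[Theorem 1.6]{E}. Suppose $n=M-1$ is not a power of two. The $2n$ numbers $r_j$ take at most $n-2$ values, so they contain at least $(n+2)/2\geq k$ disjoint pairs of equal numbers, where $k=\lceil M/2\rceil$. Apply Lemma \ref{cycle} to $k$ of these pairs. At least $n-2$ dimensions remain.

If two of the remaining dimensions lie between $3$ and $M-3$, use them as in the second part of Lemma \ref{single}, with $a=1$ and $a=2$. Otherwise three of them equal $2$ or three equal $M-2$, and we use these as in Lemma \ref{planes}. By Lemma \ref{cycle}(a), in either case the symbols obtained so far are independent. Their number is one less than the number of subspaces chosen, and together with $\Sigma'$ they span $\Sigma$.

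Now go through the other dimensions in any order. As long as the symbols obtained do not span $\Sigma$, their span does not contain $\Sigma'$. So Lemma \ref{single} provides a subspace of the next dimension whose symbol is independent of the earlier ones. We end with $2n$ subspaces of the prescribed dimensions which produce $2n-1$ independent symbols, that is, a basis of $\Sigma$.

Fix a small $\eps$. By Lemma \ref{symbols}, $B$ vanishes at no common zero of the $2n$ projections. By Lemma \ref{cycle}(b), Lemma \ref{free} applies and gives the required subspaces.
\end{proof}

Wang and Xu \cite[Theorem 5.1]{WX} proved that when $M=2^k+2$, no family of fewer than $2M-2$ symmetric matrices allows phase retrieval. This gives the exact answer in these dimensions.

\begin{corollary}
Let $M=2^k+2$ with $k\geq6$, and let $2\leq r\leq M-2$. The minimal number of $r$-dimensional subspaces allowing phase retrieval in $\RR^M$ is $2M-2$.
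\end{corollary}

Theorem \ref{main} also supplies the examples requested in \cite[Problem 5.9]{CCPW}. The span of its projections is never the span of $2M-2$ rank one projections, since those cannot allow phase retrieval.

\section{Families which contain a line}\label{sec:line}

It is known that $2M-2$ subspaces fail phase retrieval if $M-1$ of them are lines \cite[Corollary 1.2]{E}. One might hope that Theorem \ref{main} tolerates a few lines. In general it does not. The following argument combines Edidin's parity count with a degree computation, and is related to the classical congruence for normal Euler numbers \cite{Ma}.

\begin{theorem}\label{line}
Let $M=2^k+2$ with $k\geq1$. A family of $2M-2$ subspaces of $\RR^M$ which contains a line does not allow phase retrieval.
\end{theorem}

\begin{proof}
Suppose it does. Put $m=2^k$, and let $H\cong\RR^{m+1}$ be the orthogonal complement of the line. By Lemma \ref{criterion}, the other projections define a bilinear map
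\[
F=(F_1,\dots,F_{2m+1}):H\times\RR^M\to\RR^{2m+1}
\]
which is nonzero on every pair of nonzero vectors and symmetric on $H\times H$. Replacing $F_1$ by the sum of the components, we may assume it is positive definite on $H$.

These properties survive small symmetric perturbations. So by Bertini's theorem we may assume that $F_1,\dots,F_{2m}$ meet transversally in $\PP^m_\CC\times\PP^m_\CC$, in $\binom{2m}{m}$ points, none on the diagonal. As $F_1$ is positive definite, none has the form $(z,\bar z)$. Under conjugation and interchange of the factors, the nonreal points therefore fall into orbits of size four. Since $\binom{2m}{m}\equiv2\pmod4$, the number of real points is congruent to $2$ modulo $4$.

Consider $f=F/\norm{F}:S^m\times S^m\to S^{2m}$. The last standard basis vector is a regular value, and each real point gives two of its preimages. The maps $(x,y)\mapsto(y,x)$ and $(x,y)\mapsto(-x,-y)$ preserve $f$, and they preserve orientation because $m$ is even. They divide the preimages into an odd number of orbits of size four, with a constant local degree on each orbit. Thus $\deg f\neq0$. But $f$ extends to $S^m\times S^{m+1}$, and hence over the product of $S^m$ with a hemisphere, so $\deg f=0$. This is a contradiction.
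\end{proof}

\section{Open problems and future work}\label{sec:open}

Theorem \ref{core} holds whenever $M-1$ is not a power of two. The bound $M>40$ comes from \eqref{sizes}, and we have not tried to optimize it.

\begin{problem}
Does Theorem \ref{main} hold for every $M\geq4$?
\end{problem}

By Theorem \ref{line}, the lists that Theorem \ref{main} leaves out behave differently.

\begin{problem}
How many of $2M-2$ subspaces allowing phase retrieval in $\RR^M$ can be lines? Which lists that mix lines or hyperplanes with other dimensions can occur?
\end{problem}

Our construction removes exactly one subspace from the bound of \cite{CCPW}. It would be interesting to know whether independence of the dimensions persists when more can be removed.

\begin{problem}
Is the minimal number of $r$-dimensional subspaces allowing phase retrieval in $\RR^M$ the same for all $2\leq r\leq M-2$?
\end{problem}

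\begin{thebibliography}{99}

\bibitem{BE} C. Bachoc and M. Ehler, \emph{Signal reconstruction from the magnitude of subspace components}, arXiv:1209.5986.

\bibitem{BCE} R. Balan, P. G. Casazza and D. Edidin, \emph{On signal reconstruction without phase}, Appl. Comput. Harmon. Anal. \textbf{20} (2006), 345--356.

\bibitem{BCC} S. Botelho-Andrade, P. G. Casazza, D. Cheng, J. Haas, T. T. Tran, J. C. Tremain and Z. Xu, \emph{Phase retrieval by hyperplanes}, Contemp. Math. \textbf{706} (2018), 21--31; arXiv:1703.02678.

\bibitem{CCPW} J. Cahill, P. G. Casazza, J. Peterson and L. Woodland, \emph{Phase retrieval by projections}, arXiv:1305.6226.

\bibitem{CT} P. G. Casazza and J. C. Tremain, \emph{An elementary proof of a fundamental result in phase retrieval}, arXiv:2010.07058.

\bibitem{E} D. Edidin, \emph{Projections and phase retrieval}, Appl. Comput. Harmon. Anal. \textbf{42} (2017), 350--359; arXiv:1506.00674.

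\bibitem{F} F. Frick, \emph{Counterexamples to the Ramos conjecture for two hyperplanes}, arXiv:2609.26723.

\bibitem{H} H. Hopf, \emph{Systeme symmetrischer Bilinearformen und euklidische Modelle der projektiven R\"aume}, Vierteljschr. Naturforsch. Ges. Z\"urich \textbf{85} (1940), 165--177.

\bibitem{Ma} M. Mahowald, \emph{On the normal bundle of a manifold}, Pacific J. Math. \textbf{14} (1964), 1335--1341.

\bibitem{Mi} R. J. Milgram, \emph{Immersing projective spaces}, Ann. of Math. \textbf{85} (1967), 473--482.

\bibitem{WX} Y. Wang and Z. Xu, \emph{Generalized phase retrieval: measurement number, matrix recovery and beyond}, Appl. Comput. Harmon. Anal. \textbf{47} (2019), 423--446; arXiv:1605.08034.

\bibitem{X} Z. Xu, \emph{The minimal measurement number for low-rank matrix recovery}, Appl. Comput. Harmon. Anal. \textbf{44} (2018), 497--508; arXiv:1505.07204.

\end{thebibliography}
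\end{document}
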